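# Locking in domain decomposition and balanced truncation model reduction for PDE constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Parabolic optimization problems with localized variables can be reduced by applying balanced truncation to the subdomain on which the variables do not act. We ask what this method converges to when the mesh size $h$ tends to zero and the Hankel singular values are cut at $\tau$ times the largest one. We consider coercive advection diffusion equations with natural boundary conditions, sources in the design region, bounded observations, and subdomain regularity above $H^{3/2}$. They are discretized by linear elements with lumped mass on quasi-uniform meshes. For every fixed $\tau$ the method locks: in the limit, the reduced subdomain is deleted and replaced by a homogeneous Dirichlet condition. The method is consistent if $\rho=\tau h^{-1}\log(1/h)\to0$. This threshold is sharp for the heat equation when the reduced subdomain is a straight channel, even on unstructured meshes. There, for suitably weighted outputs and steady sources that heat the interface, the method is consistent if and only if $\rho\to0$, and it locks if and only if $\rho\to\infty$.

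**Keywords** Optimal control · Domain decomposition · Balanced truncation · Locking

## 1 Introduction

We study how mesh refinement affects a reduction method for parabolic optimization problems whose variables act only in a part $\Omega_2$ of the domain. Antil, Heinkenschloss, Hoppe and Sorensen [1] keep the finite element model in $\Omega_2$ and reduce the remainder $\Omega_1$ by balanced truncation. The interface values serve as inputs and the interface residuals as outputs. They discard the Hankel singular values below $\tau\sigma_1$, compute with $\tau=10^{-4}$, and bound the error in the optimal parameters by a multiple of the sum of the discarded values. The construction is meant to retain the interaction that would be lost if $\Omega_1$ were cut off. Its analysis is for one mesh, and the constants depend on that mesh. What does the reduced problem converge to as $h\to0$, and how must $\tau$ depend on $h$?

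Existing results do not appear to answer this question. The papers [12,13] give sufficient conditions for the accuracy of reduced interconnections of fixed finite dimensional systems. The convergence theories [6,14] concern compact Hankel operators, whereas here $\sigma_1$ grows like $1/h$ when the interface data are measured in $L^2$. For symmetric systems the truncation error equals twice the discarded sum if there is one input [7], and it is at least twice that sum divided by the number of inputs in general [9]. This lower bound concerns the worst input, which may oscillate on the interface and have little effect on the coupled problem. We need a lower bound for every smooth input. In structural dynamics, interface motion is represented by adding static constraint modes to the basis [4]. Our results imply that the dominant balanced modes alone do not serve this purpose.

The state equation is

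$$m_0\,\partial_ty-\nabla\cdot(k\nabla y)+V\cdot\nabla y+k_0y=f\quad\text{in }\Omega\times(0,T),\tag{1}$$

with $k\nabla y\cdot n=0$ on $\partial\Omega$ and $y(0)=0$. In $\Omega_2$ the data depend on a parameter $\theta\in\Theta$. Shape variations are included by transformation to a reference domain. The *cut-off problem* is (1) on $\Omega_2$ with $y=0$ on the interface $\Gamma$. We say that the method *locks* if the reduced state approaches the cut-off state. Set

$$L=\log(1/h),\qquad \rho=\tau L/h .$$

Under the assumptions of Sect. 2 we prove the following.

- If $\rho$ is small, the reduced state and objective are within $C\rho$ of the full ones (Theorem 3, Corollary 2).
- If $\tau\ge C_0h^{1/4}$, in particular if $\tau$ is fixed and $h$ is small, they are within $C(h/\tau)^{1/2}$ of the cut-off ones. Without advection in $\Omega_1$, and with an observation weighted as in the shape optimization example of [1], $\tau\ge h$ suffices (Corollaries 1 and 2).
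- For the heat equation in a channel, with the weights and sources specified in Theorem 5, consistency is equivalent to $\rho\to0$ and locking is equivalent to $\rho\to\infty$.

In the last case even the choice $\tau=h$ produces the wrong limit.

The retained modes form a boundary layer, and a function built from them needs large energy to have a nonzero trace. To find the logarithm we exchange the roles of the stiffness operator and the Gramian in the Lyapunov equation. Pushnitski and Treil [10] use this symmetry in an inverse problem for positive Hankel operators. We combine it with the classical factorization of characteristic functions along invariant subspaces [3] and with estimates of harmonic measure.

Section 2 describes the method. Section 3 treats the symmetric subdomain problem, which contains the main ideas. Section 4 adds advection, observations and the optimization problem, and Sect. 5 gives examples.

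Throughout, $h$ is sufficiently small, and $c,C>0$ are independent of $h,\tau,\theta$. The $H^s$ norm $\|\cdot\|_s$ is taken over $\Omega_1$ in Sect. 3 and over $\Omega$ in Sect. 4.

## 2 Domain decomposition and balanced truncation

Let $\Omega\subset\mathbb R^d$, $d\le3$, be divided into Lipschitz polyhedra $\Omega_1,\Omega_2$ whose interface $\Gamma$ is a nonempty union of faces. Let $a$ be the bilinear form of (1), $a_j$ its part on $\Omega_j$, and $a_j^0$ that part without advection. We assume the following, uniformly in $\theta$.

**(A1)** The coefficients are bounded, $m_0$, $k_0$ and the symmetric matrix $k$ are uniformly positive, and $k$ is Lipschitz in each subdomain. The source is bounded in $L^2(\Omega\times(0,T))$, and $a(v,v)\ge\alpha\|v\|_{H^1(\Omega)}^2$ with $\alpha>0$. In $\Omega_1$ the data are independent of $\theta$, $V$ is Lipschitz, $m_0=1$ and $f=0$.

**(A2)** There is $r\in(\frac12,1]$ with the following property for $j=1,2$. Let $H^1_\Gamma$ be the functions in $H^1(\Omega_j)$ that vanish on $\Gamma$. If $w\in H^1_\Gamma$ satisfies $a_j^0(w,\varphi)=\int\phi\varphi$ for all $\varphi\in H^1_\Gamma$, then
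$$\|w\|_{H^{1+r}}\le C\|\phi\|_{L^2}^r\|w\|_{H^1}^{1-r}.$$

With $r=1$ this is $H^2$ regularity. For the Laplacian on polygons, (A2) follows from the shift theorem and interpolation if the angles at which the boundary condition changes type are less than $\pi$.

Let $S_h$ be the continuous piecewise linear functions on a quasi-uniform mesh that resolves $\Gamma$. We use the lumped mass form $m$, which provides the decoupling assumed in [1, (25)]. The full state $y(t)\in S_h$ satisfies $y(0)=0$ and

$$m(y',w)+a(y,w)=\int_\Omega fw\qquad\forall w\in S_h.\tag{2}$$

The cut-off state $y^0$ solves (2) in the subspace of functions that vanish on $\overline\Omega_1$.

Let $X\subset S_h$ consist of the functions that vanish on $\overline\Omega_2$, with the lumped inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $Y$ be the space of traces on $\Gamma$. Its inner product $\langle\cdot,\cdot\rangle$ may be any one whose norm $|\cdot|$ is uniformly equivalent to the $L^2(\Gamma)$ norm. Let $Zg\in S_h$ extend $g\in Y$ by zero nodal values. On $\Omega_1$ every $v\in S_h$ splits as $v=v_I+Zv_\Gamma$ with $v_I\in X$. Define
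$$(\tilde Av,w)=a_1(v,w),\qquad(\tilde Bg,w)=-a_1(Zg,w),\qquad\langle\tilde Cv,g\rangle=-a_1(v,Zg).$$
The subsystem to be reduced is

$$y_I'+\tilde Ay_I=\tilde By_\Gamma,\qquad\text{with outputs }\tilde Cy_I\text{ and }Dy_I.\tag{3}$$

Here $D$ maps $X$ into a Euclidean space and represents the observation in $\Omega_1$. We assume

**(A3)** $\|D\|\le C$.

The Euclidean norms of [1] correspond to $\langle g,g'\rangle=h^{d-1}\sum_i g_ig_i'$ and $D=h^{(1-d)/2}\mathbf C_I^{(1)}$. This scaling multiplies all Hankel singular values by the same factor, so it does not change the reduced model.

Let $\tilde P,\tilde Q$ be the exact Gramians of (3), let $0<\tau\le1$, and put $\sigma=\tau\sigma_1$. Let $\Sigma_1$ be the diagonal matrix of the $n$ Hankel singular values $\sigma_j\ge\sigma$. Balanced truncation yields $\mathcal V,\mathcal W:\mathbb R^n\to X$ with

$$\mathcal W^*\mathcal V=I,\qquad\tilde P\mathcal W=\mathcal V\Sigma_1,\qquad\tilde Q\mathcal V=\mathcal W\Sigma_1.\tag{4}$$

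The reduced state $\hat y(t)\in S_h$ has $\hat y_I\in\operatorname{range}\mathcal V$ and satisfies (2) for all $w$ with $w_I\in\operatorname{range}\mathcal W$. This is the system [1, (32a–c)].

We measure errors in the seminorm
$$[v]=\|v\|_{L^2(0,T;H^1(\Omega_2))}+\|Dv_I\|_{L^2(0,T)}.$$
The objective is $J(\theta)=\mathcal J(y|_{\Omega_2},Dy_I,\theta)$, where $\mathcal J$ is Lipschitz with respect to $[\,\cdot\,]$ on bounded sets, uniformly in $h$ and $\theta$. Replacing $y$ by $\hat y$ or $y^0$ defines $\hat J$ or $J^0$.

We use the standard inverse and interpolation estimates, together with

$$\|Zg\|_0+h\|Zg\|_1\le Ch^{1/2}|g|,\qquad|v_\Gamma|^2\le C\|v\|_0\|v\|_1.\tag{5}$$

## 3 The symmetric subdomain problem

We first omit advection and observation. Define $A$ and $B$ like $\tilde A$ and $\tilde B$, with $a_1^0$ in place of $a_1$. Both Gramians then equal the solution of

$$AP+PA=BB^*.\tag{6}$$

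In this section $\sigma>0$ is a free parameter. The retained space $X_\sigma$ is the spectral subspace of $P$ for $[\sigma,\infty)$, and $\Pi_\sigma$ is the orthogonal projection onto it. The energy needed to produce a trace is
$$\beta(\sigma)=\min\{\|v\|_1^2:\ v\in S_h,\ v_I\in X_\sigma,\ |v_\Gamma|=1\}.$$
This function is nondecreasing. The discrete harmonic extension $A^{-1}Bg+Zg$ is $a_1^0$-orthogonal to $X$. Hence

$$w=v_I-A^{-1}Bv_\Gamma\quad\text{satisfies}\quad\|w\|_1\le C\|v\|_1.\tag{7}$$

### 3.1 General subdomains

**Lemma 1** *For all $w\in X$,*

*(a) $|B^*w|^2\le C\|Aw\|\,\|w\|_1$,*

*(b) $\|Pw\|\le C\|w\|_1$.*

*Moreover, $\|A^{-1/2}B\|^2\le C/h$ and $c/h\le\|P\|\le C/h$.*

*Proof* Let $w^*\in H^1_\Gamma$ solve the problem in (A2) with $\phi=Aw$. Lumping changes $(Aw,\varphi)$ by at most $Ch\|Aw\|\|\varphi\|_1$. Strang's lemma therefore gives
$$\|w-w^*\|_1\le C(h\|Aw\|)^r\|w^*\|_1^{1-r}+Ch\|Aw\|.$$
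Since $h\|Aw\|\le C\|w\|_1$, Young's inequality yields $\|w^*\|_1\le C\|w\|_1$, and so

$$\|w-w^*\|_1\le C(h\|Aw\|)^r\|w\|_1^{1-r}.\tag{8}$$

Let $q=-k\nabla w^*\cdot n$ on $\Gamma$. Green's formula with the test function $Zg$, together with (5), gives

$$\Big|\langle B^*w,g\rangle-\int_\Gamma qg\Big|\le C\big(h^{1/2}\|Aw\|+h^{-1/2}\|w-w^*\|_1\big)|g|.\tag{9}$$

Because $r>\frac12$, the term in parentheses is at most $C(\|Aw\|\|w\|_1)^{1/2}$. The multiplicative trace inequality and (A2) give
$$\|q\|^2_{L^2(\Gamma)}\le C\|w^*\|_1^{2-1/r}\|w^*\|_{1+r}^{1/r}\le C\|Aw\|\|w\|_1.$$
This proves (a).

Let $E_j$ be the spectral projection of $A$ for $[2^j,2^{j+1})$. By (a),

$$\|E_jB\|\le C2^{3j/4}.\tag{10}$$

From $P=\int_0^\infty e^{-tA}BB^*e^{-tA}dt$ we obtain $\|E_iPA^{-1/2}E_j\|\le C2^{-|i-j|/4}$. Schur's test gives (b).

By (a) we have $BB^*\le Ch^{-1}A$, and (6) then gives $\|P\|\le C/h$. For the lower bound take $g\equiv1$. Let $w\in X$ equal one at the nodes adjacent to $\Gamma$ and zero at all other nodes. On the elements of $\Omega_1$ that touch $\Gamma$ we have $w=1-Zg$. By (5), $\|Zg\|_1^2\ge c/h$, so $(Bg,w)\ge c/h$, while $\|w\|\le Ch^{1/2}$. Hence $\|B\|^2\ge ch^{-3}$ and $\|P\|\ge\|B\|^2/(2\|A\|)\ge c/h$. □

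**Theorem 1** *Let $\sigma\le C/h$. Every $v\in S_h$ with $v_I\in X_\sigma$ satisfies*
$$\|v\|_0\le C(1+\sigma)^{-1}\|v\|_1.$$
*Consequently, $\beta(\sigma)\ge c(1+\sigma)$.*

*Proof* We may assume $\sigma\ge1$. Lemma 1(b) gives $\|\Pi_\sigma\phi\|\le\sigma^{-1}\|P\phi\|\le C\sigma^{-1}\|\phi\|_1$ for $\phi\in X$. Let $E$ be the spectral projection of $A$ for $[0,\sigma^2]$. Summation of (10) gives
$$\|EA^{-1/2}B\|\le C\sigma^{1/2},\qquad\|(I-E)A^{-1}B\|\le C\sigma^{-1/2}.$$
With $g=v_\Gamma$ and $w$ from (7),
$$v_I=\Pi_\sigma w+\Pi_\sigma EA^{-1}Bg+\Pi_\sigma(I-E)A^{-1}Bg.$$
Using (5) and $h\le C/\sigma$, we obtain
$$\|v\|_0\le C\sigma^{-1}\|v\|_1+C\sigma^{-1/2}|g|\le C\sigma^{-1}\|v\|_1+C\big(\sigma^{-1}\|v\|_0\|v\|_1\big)^{1/2}.$$
Young's inequality proves the first claim, and (5) gives the second. □

### 3.2 Channels

Theorem 1 can be improved by a logarithm under the following assumption.

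**(A4)** $\Omega_1=(0,\ell)\times\Gamma'$ and $\Gamma=\{0\}\times\Gamma'$, where $\Gamma'$ is a point, an interval or a convex polygon. In $\Omega_1$ we have $k=I$ and $k_0=1$. For $g,g'\in Y$,

$$\Big|\langle g,g'\rangle-\int_\Gamma gg'\Big|\le Ch^{1/4}\|g\|_{H^{1/2}(\Gamma)}|g'|.\tag{11}$$

The mesh need not have product structure. Condition (11) holds for the lumped $L^2(\Gamma)$ inner product. It also holds for a multiple of the Euclidean one if $d=1$, or if $d=2$ and the interface nodes are equidistant. Under (A4), separation of variables gives (A2) on $\Omega_1$ with $r=1$.

The main tool is the function
$$\Psi(z)=I-B^*(z+P)^{-1}A^{-1}B.$$
Inner products are extended bilinearly to complex arguments. Norms of complex vectors are the usual Hermitian ones.

**Lemma 2** *Let $A$ be any symmetric positive definite matrix, let $B$ be arbitrary, and let $P$ solve (6). For $z>0$ and real $g$ put*
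$$v=(z+P)^{-1}A^{-1}Bg,\qquad G(s)=g-sB^*(s+A)^{-1}v.$$
*Then*

$$\langle G(s),G(-s)\rangle=|\Psi(z)g|^2+2z\big(A^3(A^2-s^2)^{-1}v,v\big).\tag{12}$$

*In particular, $2z(Av,v)\le|g|^2$ and $|\Psi(z)g|\le|G(i\omega)|$ for real $\omega$.*

*Proof* Put $R_\pm=(A\pm s)^{-1}$ and $R=A(A^2-s^2)^{-1}$. Then
$$\langle G(s),G(-s)\rangle=|g|^2+s(Bg,(R_--R_+)v)-s^2(BB^*R_+v,R_-v).$$
Since $Bg=A(z+P)v$, the second term equals $2s^2((z+P)v,Rv)$. Since $BB^*=(A-s)P+P(A+s)$, the third equals $-2s^2(Pv,Rv)$. The sum is $|g|^2+2zs^2(Rv,v)$. Letting $s\to\infty$ gives $|\Psi(z)g|^2=|g|^2-2z(Av,v)$, and (12) follows. □

Let $\mathcal Y$ be the span of the Neumann eigenfunctions of $1-\Delta$ on $\Gamma$ with eigenvalues at most $L^2$. Let $\pi_h$ be the $L^2(\Gamma)$ projection onto $Y$.

**Lemma 3** *Under (A4) there is $\delta\in(0,1)$ such that*
$$|\Psi(z)\pi_h\psi|\le h^\delta\|\psi\|_{L^2(\Gamma)}\qquad\text{for }\psi\in\mathcal Y,\ L^{-3}\le z\le1.$$

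*Proof* We write $\lesssim$ for inequalities up to a constant times a power of $L$. Since $\dim\mathcal Y\lesssim1$, it suffices to treat a normalized eigenfunction $\psi$ with eigenvalue $\mu\le L^2$.

*The continuous problem.* Let $\mathcal A$ be the operator of $a_1^0$ on $H^1_\Gamma$, and put
$$O(s)=B^*(s+A)^{-1},\qquad\mathcal O(s)u=\partial_{x_1}(s+\mathcal A)^{-1}u\big|_\Gamma.$$
By $H^2$ regularity, $\mathcal O(i\omega)$ is uniformly bounded from $L^2(\Omega_1)$ to $H^{1/2}(\Gamma)$. Lemma 1(a) and its continuous version bound $O(i\omega)u$ and $\mathcal O(i\omega)u$ in $L^2(\Gamma)$ by $C(1+|\omega|)^{-3/4}\|u\|_1$. Hence
$$\mathcal P(u,e)=\frac1{2\pi}\int_{\mathbb R}\int_\Gamma\mathcal O(i\omega)u\;\mathcal O(-i\omega)e\;d\omega$$
is a bounded form on $H^1_\Gamma$. The same formula with $O$ and $\langle\cdot,\cdot\rangle$ represents $(Pu,e)$.

The normalized eigenfunctions of $\mathcal A$ with transversal factor $\psi$ are
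$$\varphi_j=\sqrt{2/\ell}\,\sin\big((j-\tfrac12)\pi x_1/\ell\big)\,\psi.$$
Their eigenvalues $\lambda_j$ and the numbers $b_j$ defined by $\partial_{x_1}\varphi_j|_\Gamma=b_j\psi$ are those of Lemma 6 in the Appendix. Moreover, $\mathcal P(\varphi_i,\varphi_j)=b_ib_j/(\lambda_i+\lambda_j)$, and orthogonal transversal factors do not interact.

Let $(v_j)_{j\le N}$ be the vector $v$ of Lemma 2 for the system in Lemma 6. The functions $\sum_{j\le N}v_j\varphi_j$ are bounded in $H^1_\Gamma$ by $Cz^{-1/2}$. A weak limit $v^*$ as $N\to\infty$ satisfies $\|v^*\|_1\lesssim1$ and

$$z\int_{\Omega_1}v^*e+\mathcal P(v^*,e)=\int_\Gamma\psi\,\mathcal O(0)e\qquad\forall e\in H^1_\Gamma.\tag{13}$$

By Lemma 6,

$$\|\psi-i\omega\,\mathcal O(i\omega)v^*\|_{L^2(\Gamma)}\lesssim\omega^{-\gamma/2}\qquad(\omega>0).\tag{14}$$

*Consistency.* For $\phi\in X$ and $|\omega|\le h^{-1/2}$ we claim

$$\|O(i\omega)\phi-\mathcal O(i\omega)\phi\|_{L^2(\Gamma)}\le Ch^{1/4}\|\phi\|.\tag{15}$$

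Put $w=(i\omega+A)^{-1}\phi$, so that $\|Aw\|\le\|\phi\|$, and take $w^*,q$ as in Lemma 1. The projection $\pi_h$ is stable in $H^{1/2}(\Gamma)$, with $L^2$ error $O(h^{1/2})$ on that space. Thus (8) and (9) with $r=1$, together with (11), give $\|B^*w-q\|_{L^2(\Gamma)}\le Ch^{1/4}\|\phi\|$. Also $q=\mathcal O(i\omega)(\phi+i\omega(w^*-w))$ and $\|w^*-w\|_0\le Ch\|\phi\|$. This proves (15).

Let $v^*_h\in X$ be the Scott–Zhang interpolant of $v^*$. Split the integrals that define $P$ and $\mathcal P$ at $|\omega|=h^{-1/6}$. Use (11) and (15) below this frequency, and the decay of $O$ and $\mathcal O$ above it. This gives
$$|(Pv_h^*,e)-\mathcal P(v^*,e)|\le Ch^{1/12}\|v^*\|_1\|e\|_1\qquad(e\in X).$$
The other two terms of (13) differ from $z(v_h^*,e)$ and $(A^{-1}B\pi_h\psi,e)=\langle\pi_h\psi,O(0)e\rangle$ by $\lesssim h^{1/4}\|e\|_1$.

*Conclusion.* Take $v$ and $G$ from Lemma 2 with $g=\pi_h\psi$, and put $e=v-v_h^*$. Then $\|e\|_1\lesssim1$, and subtraction of (13) yields
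$$z\|e\|^2\le((z+P)e,e)\lesssim h^{1/12}.$$
Thus $\|v-v^*\|_0\lesssim h^{1/24}$. For $\omega=h^{-1/48}$, Lemma 2, (14) and (15) give
$$|\Psi(z)\pi_h\psi|\le|G(i\omega)|\lesssim\omega^{-\gamma/2}+\omega h^{1/24}\lesssim h^{\gamma/96}.$$
We may take $\delta=\gamma/100$. □

**Theorem 2** *Let (A4) hold and let $L^{-2}\le\sigma\le1$. If $v\in S_h$, $v_I\in X_\sigma$, and $w$ is given by (7), then*

$$|v_\Gamma|^2\le\frac C{\sigma L}\|w\|_1^2+\frac CL\|v\|_1^2.\tag{16}$$

*Consequently, $\beta(\sigma)\ge cL\min\{\sigma,1\}$ for all $\sigma>0$.*

*Proof* Put $K=A^{1/2}PA^{-1/2}$ and $F=A^{-1/2}B$. Then $K+K^*=FF^*$ and $\Psi(z)=I-F^*(z+K)^{-1}F$. The space $A^{1/2}X_\sigma$ is invariant under $K$. With respect to this space and its orthogonal complement,
$$K=\begin{pmatrix}K_1&F_1F_2^*\\0&K_2\end{pmatrix},\qquad F=\begin{pmatrix}F_1\\F_2\end{pmatrix},\qquad K_j+K_j^*=F_jF_j^*.$$
Therefore $\Psi=\Psi_1\Psi_2$, where $\Psi_j(z)=I-F_j^*(z+K_j)^{-1}F_j$. Furthermore,
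$$|g|^2-|\Psi_j(z)g|^2=2\operatorname{Re}z\,\|(z+K_j)^{-1}F_jg\|^2.$$
So both factors are contractions for $\operatorname{Re}z>0$, and $\Psi_1$ is unitary on the imaginary axis.

We first remove the factor $\Psi_1$. Its inverse is $I+F_1^*(z-K_1^*)^{-1}F_1$. For $|z|\le\sigma/2$ we have
$$\|(z-K_1)^{-1}\|\le\frac2\sigma\|A^{1/2}\|\|A^{-1/2}\|\le\frac C{h\sigma}.$$
Since $\|F\|^2\le C/h$, it follows that $\|\Psi_1(z)^{-1}\|\le h^{-3}$ on this disc. Apply the two-constants theorem [11] in its right half. At a real point $z$ the semicircle has harmonic measure $\frac4\pi\arctan(2z/\sigma)$. Hence
$$\|\Psi_1(z)^{-1}\|\le e^{8Lz/\sigma}\qquad(0<z<\sigma/2).$$
By Lemma 3, for $\psi\in\mathcal Y$ and $z$ in the segment $[\delta\sigma/32,\delta\sigma/16]$,
$$|\Psi_2(z)\pi_h\psi|\le h^{\delta/2}\|\psi\|_{L^2(\Gamma)}.$$

Next we transport this bound to larger $z$. In the right half plane, the harmonic measure of the segment at a real point $x\ge\sigma$ is at least $c\sigma/x$. Indeed, by scaling it is a positive constant at $x=\sigma$, and Harnack's inequality applies in $\operatorname{Re}z>\delta\sigma/16$. A second use of the two-constants theorem gives

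$$|\Psi_2(x)\pi_h\psi|\le Ce^{-c\sigma L/x}\|\psi\|_{L^2(\Gamma)}\qquad(x\ge\sigma).\tag{17}$$

Let $g=v_\Gamma$, and let $\psi$ be its $L^2(\Gamma)$ projection onto $\mathcal Y$. Then
$$|g-\pi_h\psi|^2\le CL^{-1}\|g\|^2_{H^{1/2}(\Gamma)}\le CL^{-1}\|v\|_1^2.$$
Choose $x=c_1\sigma L$, with a constant $c_1$ so small that (17) is at most $|g|/2$. Since $\Psi_2(x)$ is a contraction,
$$|(I-\Psi_2(x))g|^2\le2\langle(I-\Psi_2(x))g,g\rangle\le2x^{-1}\|F_2g\|^2.$$
Finally, $Fg=A^{1/2}(v_I-w)$ implies $\|F_2g\|\le\|A^{1/2}w\|$. We conclude that
$$|g|\le\tfrac12|g|+CL^{-1/2}\|v\|_1+C(\sigma L)^{-1/2}\|w\|_1,$$
which is (16). The bound on $\beta$ follows from (7). For $\sigma>1$ it follows by monotonicity, and for $\sigma<L^{-2}$ from $\beta\ge c$. □

## 4 The optimization problem

We return to the subsystem (3) and to the threshold $\sigma=\tau\sigma_1$.

### 4.1 Advection and observation

The Hankel singular values need not have a gap at $\sigma$. The following comparison with Sect. 3 does not require one. Put $\epsilon=\|\tilde P-P\|+\|\tilde Q-P\|$.

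**Lemma 4** *We have*
$$\epsilon\le C\Big(\|V\|_{W^{1,\infty}(\Omega_1)}+h^{-1/2}\|V\cdot n\|_{L^\infty(\partial\Omega_1\setminus\Gamma)}+\|DA^{-1/2}\|^2\Big)$$
*and $c/h\le\sigma_1\le C/h$. In particular, $c\rho\le\sigma L\le C\rho$.*

*Proof* Let $\eta$ be the expression in parentheses and let $a^V=a_1-a_1^0$. The differences $\tilde P-P$ and $\tilde Q-P$ solve Lyapunov equations for $\tilde A$ and $\tilde A^*$. The right hand sides have the quadratic forms
$$|\tilde B^*w|^2-|B^*w|^2-2a^V(Pw,w)$$
and
$$|\tilde Cw|^2-|B^*w|^2+\|Dw\|^2-2a^V(w,Pw).$$

On the elements that touch $\Gamma$, the $L^2$ norm of $w\in X$ is at most $Ch\|w\|_1$. Together with (5), this shows that $\tilde B^*w$ and $\tilde Cw$ differ from $B^*w$ by at most $C\|V\|_\infty h^{1/2}\|w\|_1$. Also $|B^*w|\le Ch^{-1/2}\|w\|_1$. Lemma 1(b) bounds $a^V(w,Pw)$ by $C\eta\|w\|_1^2$. It bounds $a^V(Pw,w)$ in the same way after integration by parts, where we use $\|Pw\|_{L^2(\partial\Omega_1)}\le Ch^{-1/2}\|Pw\|$.

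Both forms thus lie between $\pm C\eta(\tilde Aw,w)$. Monotonicity of the Lyapunov equation gives $\epsilon\le C\eta\le Ch^{-1/2}$. Finally, $\sigma_1^2=\|\tilde P^{1/2}\tilde Q\tilde P^{1/2}\|$ differs from $\|\tilde P\|^2$ by at most $\epsilon\|\tilde P\|$, and Lemma 1 applies. □

Put
$$\chi=\frac{\epsilon}{h\sigma(1+\sigma)}.$$
For $v\in S_h$ with $v_I=\mathcal V\xi$, let $\check v$ and $v^\circ$ arise from $v$ by replacing $v_I$ with $\mathcal W\xi$ and $\Pi_{\sigma/2}v_I$, respectively.

**Lemma 5** *There is $c_0>0$ such that $\chi\le c_0$ implies $c|\xi|\le\|v_I\|\le C|\xi|$ and*
$$\|\check v-v\|_1+\|v^\circ-v\|_1\le C\chi\|v\|_1,$$
$$a(v,\check v)\ge\frac\alpha2\|v\|_1^2,\qquad|v_\Gamma|\le2\beta(\sigma/2)^{-1/2}\|v\|_1.$$

*Proof* Note that $\epsilon/\sigma\le C\chi$. By (4),
$$\tilde P(\mathcal W-\mathcal V)+(\mathcal W-\mathcal V)\Sigma_1=(\tilde Q-\tilde P)\mathcal V.$$
Since $\tilde P\ge0$ and $\Sigma_1\ge\sigma$, this gives $\|\mathcal W-\mathcal V\|\le\epsilon\|\mathcal V\|/\sigma$. From $\mathcal V^*\mathcal V=I-(\mathcal W-\mathcal V)^*\mathcal V$ we obtain $\|\mathcal V^*\mathcal V-I\|\le\frac13$ if $c_0$ is small.

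The sum $\mathcal S=\mathcal V+\mathcal W$ satisfies
$$\mathcal S\Sigma_1-P\mathcal S=(\tilde P-P)\mathcal W+(\tilde Q-P)\mathcal V.$$
Multiply by $\Pi'=I-\Pi_{\sigma/2}$ from the left and by $\Sigma_1^{-1}$ from the right. This yields $\|\Pi'\mathcal S\|\le\frac12\|\Pi'\mathcal S\|+C\epsilon/\sigma$, and hence $\|\Pi'\mathcal V\|\le C\epsilon/\sigma$.

Theorem 1 now gives $|\xi|\le C\|v_I^\circ\|\le C(1+\sigma)^{-1}\|v^\circ\|_1$. By the inverse inequality,
$$\|\check v-v\|_1+\|v^\circ-v\|_1\le C\frac\epsilon{h\sigma}|\xi|\le C\chi\|v^\circ\|_1.$$
For small $c_0$ this implies $\|v^\circ\|_1\le2\|v\|_1$. All claims follow, since $v^\circ_\Gamma=v_\Gamma$. □

### 4.2 Error analysis

We begin with small tolerances.

**Theorem 3** *Under (A1)–(A3), for every $\tau$,*

$$[y-\hat y]\le C\rho\,\|\hat y_\Gamma\|_{L^2(0,T;Y)}.\tag{18}$$

*If $\rho\le c$, then $[y-\hat y]\le C\rho$.*

*Proof* As in [1, Lemma 2], let $\tilde y$ equal $\hat y$ on $\overline\Omega_2$, and let $\tilde y_I$ solve (3) with input $\hat y_\Gamma$. The system (3) has order $O(h^{-d})$ and spectral radius $O(h^{-2})$. By Lemma 7 in the Appendix, both $\tilde C(\tilde y_I-\hat y_I)$ and $D(\tilde y_I-\hat y_I)$ are bounded in $L^2(0,T)$ by $C\sigma L\|\hat y_\Gamma\|_{L^2(0,T;Y)}$.

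The function $\tilde y$ solves (2) with the additional load $-\langle\tilde C(\tilde y_I-\hat y_I),w_\Gamma\rangle$. The energy estimate for $\tilde y-y$ and (A3) give (18). For the last claim, insert $\|\hat y_\Gamma\|_{L^2(0,T;Y)}\le C+C[y-\hat y]$. □

For large tolerances the reduced state is close to the cut-off state.

**Theorem 4** *Under (A1)–(A3), if $\chi\le c_0$, then*
$$\|\hat y-y^0\|_{L^2(0,T;H^1(\Omega))}\le C\beta(\sigma/2)^{-1/2}.$$

*Proof* Let $A_2$ be the counterpart of $A$ on $\Omega_2$. Testing the cut-off equation with $y^0$ and with its time derivative bounds $y^0$ in $L^2(0,T;H^1)$ and $(y^0)'$ in $L^2(0,T;L^2)$. The equation then bounds $A_2y^0$ in $L^2(0,T;L^2)$.

For $w\in S_h$, the residual of $y^0$ in (2) is
$$\int_\Omega fZw_\Gamma-a(y^0,Zw_\Gamma)=:\langle q,w_\Gamma\rangle.$$
By (5) and Lemma 1(a), whose proof applies to $\Omega_2$, the function $q$ is bounded in $L^2(0,T;Y)$.

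Let $e=\hat y-y^0$, so that $e_I=\mathcal V\xi$. Testing with $\check e$ and using $\mathcal W^*\mathcal V=I$ gives
$$\frac12\frac d{dt}\Big(|\xi|^2+m(e-e_I,e-e_I)\Big)+a(e,\check e)=\langle q,e_\Gamma\rangle.$$
Integrate in time and apply Lemma 5. □

**Corollary 1** *Under (A1)–(A3) there is $C_0$ such that*
$$[\hat y-y^0]\le C(h/\tau)^{1/2}$$
*in each of the following cases:*

1. *$\tau\ge C_0h^{1/4}$;*
2. *$\tau\ge C_0h^{1/2}$ and $V\cdot n=0$ on $\partial\Omega_1\setminus\Gamma$;*
3. *$\tau\ge h$, $V=0$ in $\Omega_1$, and $\|DA^{-1/2}\|\le Ch$.*

*Proof* We have $\chi\le C\epsilon h/\tau^2$. Lemma 4 bounds $\epsilon$ by $Ch^{-1/2}$, $C$ and $Ch^2$, respectively. Apply Theorems 1 and 4. □

For a channel the two regimes meet.

**Theorem 5** *Let (A1)–(A4) hold, let $V=0$ in $\Omega_1$, and let $\|DA^{-1/2}\|\le Ch$. Fix $\theta$. Suppose that $f$ is independent of time and that the steady state $y^*$ of (1) does not vanish identically on $\Gamma$. Then, along any sequence with $h\to0$ and $0<\tau\le1$,*
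$$[\hat y-y]\to0\iff\frac{\tau\log(1/h)}h\to0,$$
$$[\hat y-y^0]\to0\iff\frac{\tau\log(1/h)}h\to\infty.$$

*Proof* Here $\chi\le Ch/\sigma$, so $\chi\to0$ whenever $\rho\ge c$. The implications from right to left follow from Theorem 3 and from Theorems 2 and 4.

Suppose that $[\hat y-y^0]\to0$ along a subsequence with bounded $\rho$. Then $\hat y_\Gamma\to0$, and (18) gives $y_\Gamma\to0$ in $L^2(0,T;L^2(\Gamma))$. The finite element solutions converge to the solution of (1), whose trace therefore vanishes on $(0,T)$. That trace is analytic for $t>0$ and tends to $y^*|_\Gamma\ne0$ as $t\to\infty$. This is a contradiction.

Suppose next that $[\hat y-y]\to0$ along a subsequence with $\rho\ge c$. By Lemma 5, the form $a(v,\check w)$ of the reduced system is uniformly bounded and coercive. Its mass form $m(v,\check w)$ is an inner product, uniformly equivalent to that of $L^2(\Omega)$. Hence $\hat y$ and $y$, with values in $L^2(\Omega)$, are holomorphic and uniformly bounded in a fixed sector around $t>0$. They approach their steady states $v$ and $y_\infty$ at a uniform exponential rate.

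Pass to a further subsequence along which $\hat y(t)-y(t)\to0$ in $L^2(\Omega_2)$ for almost every $t<T$. By Vitali's theorem this convergence holds for every $t>0$. Thus $v-y_\infty\to0$ in $L^2(\Omega_2)$. Since $y_\infty\to y^*$ in $H^1(\Omega)$ and $v$ is bounded in $H^1(\Omega)$, we have $v_\Gamma\to y^*|_\Gamma$ in $L^2(\Gamma)$.

Let $w$ be given by (7). Both $v-w$ and $y_\infty$ are discrete harmonic in $\Omega_1$, and $\|A^{-1}B\|\le C$ by (10). Therefore $v-w\to y^*$ in $L^2(\Omega)$, and hence weakly in $H^1(\Omega)$. Orthogonality and Lemma 5 give
$$a(v-w,v-w)+a(w,w)=a(v,\check v)+o(1)=\int_\Omega fv+o(1)\longrightarrow a(y^*,y^*).$$
Weak lower semicontinuity implies $\|w\|_1\to0$.

Now apply (16) to $v^\circ$ with the threshold $\min\{\sigma/2,1\}\ge c/L$. Since $\|v^\circ-v\|_1\to0$, we obtain $v_\Gamma\to0$. This contradicts $y^*|_\Gamma\ne0$. □

The state estimates are uniform in $\theta$, so they carry over to the optimization problem.

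**Corollary 2** *Let (A1)–(A3) hold and let $\hat\theta$ minimize $\hat J$ over $\Theta$. If $\rho\le c$, then*
$$\sup_\Theta|\hat J-J|\le C\rho,\qquad J(\hat\theta)\le\inf_\Theta J+C\rho.$$
*If $\chi\le c_0$, in particular in the cases of Corollary 1, then*
$$\sup_\Theta|\hat J-J^0|\le C\beta(\sigma/2)^{-1/2},\qquad J^0(\hat\theta)\le\inf_\Theta J^0+C\beta(\sigma/2)^{-1/2}.$$
*Here $\beta(\sigma/2)\ge c\tau/h$, and under (A4) also $\beta(\sigma/2)\ge c\min\{\rho,L\}$.*

*Proof* Combine Theorems 1–4 with the Lipschitz property of $\mathcal J$. □

## 5 Examples

### 5.1 Identification of a source strength

Let $\Omega=(-1,1)\times(0,1)^{d-1}$ and $\Omega_2=\Omega\cap\{x_1<0\}$. Take $D=0$ and the lumped inner product on $Y$. Consider
$$\partial_ty-\Delta y+y=\theta\,\mathbf 1_{\Omega_2},\qquad\theta\in[0,3].$$
Let $u$ and $u^0$ be the exact solutions of the full and the cut-off problem for $\theta=1$. We minimize $\|y-u\|^2$ in $L^2(\Omega_2\times(0,T))$. The exact minimizer is $\theta=1$.

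By Corollary 2, the reduced minimizers tend to $1$ if $\rho\to0$. If $\rho\to\infty$, they tend to $\min\{3,\theta^0\}$, where
$$\theta^0=\frac{\int_0^T\!\int_{\Omega_2}u\,u^0}{\int_0^T\!\int_{\Omega_2}(u^0)^2}.$$
The comparison principle gives $0<u^0<u$, so $\theta^0>1$ for every $T$.

The steady states on $\Omega_2$ are $1-\zeta/2$ and $1-\zeta$, with $\zeta=\cosh(x_1+1)/\cosh1$. Hence $\theta^0$ tends to $2.263\ldots$ as $T\to\infty$. For long horizons and any fixed tolerance, the source strength computed on sufficiently fine meshes is more than twice the true one.

### 5.2 Shape optimization

The example in [1, Sect. 5.2] is governed by $\partial_ty-\Delta y+y=f$ with natural boundary conditions and a source in $\Omega_2$. Its observation matrix consists of the rows of the mass matrix that belong to nodes on a part of the boundary. Thus $|\mathbf C_I^{(1)}v|^2\le Ch^d\|v\|^2_{L^2(S)}$, where $S$ is a boundary strip of width $O(h)$. It follows that $\|D\|\le Ch^{1/2}$ and $\|DA^{-1/2}\|\le Ch$.

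With lumped mass, and for shapes whose transformed problems satisfy (A1) and (A2), case 3 of Corollary 1 applies. Refinement at the tolerance $10^{-4}$ therefore eventually produces the cut-off problem. This does not conflict with the accurate results reported in [1]. They use 4,714 nodes, so the tolerance is still far below the relative mesh width.

## 6 Conclusions

In the setting considered here, the truncation tolerance for a subdomain cannot be chosen independently of the mesh. Every fixed tolerance eventually decouples the reduced subdomain, while $\tau=o(h/\log(1/h))$ guarantees consistency. For the heat equation in a channel, under the hypotheses of Theorem 5, the latter condition is also necessary.

We have not determined the exact threshold in general. Without advection and with the observation weights of Corollary 1, the range between $h/\log(1/h)$ and $h$ remains open for other geometries. With advection, the open range extends to $h^{1/2}$ or $h^{1/4}$, depending on the boundary flow. Sources in the reduced subdomain and approximate Gramians are not covered.

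## Appendix

The first lemma supplies the decay used in Lemma 3. Its last step is a hole-filling argument in the manner of Widman [15].

**Lemma 6** *Let $\mu\ge1$ and*
$$\lambda_j=\mu+(j-\tfrac12)^2\pi^2/\ell^2,\qquad b_j=\big(2(\lambda_j-\mu)/\ell\big)^{1/2}.$$
*Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, $B=(b_1,\dots,b_N)^T$ and $g=1$ in Lemma 2. There are $\gamma\in(0,\frac18]$ and $C$, depending only on $\ell$, such that*
$$|G(i\omega)|^2\le C\Big(\frac\mu{z^2\omega}\Big)^\gamma\qquad\text{for }0<z\le1,\ 0<\omega\le\lambda_N/2.$$

*Proof* Put $\nu_j=b_j^2/\lambda_j$ and $G_j=G(\lambda_j)$. Since $P_{ij}=b_ib_j/(\lambda_i+\lambda_j)$, the equation for $v$ reads $zv_j=b_jG_j/\lambda_j$. Thus, by (12),

$$G(s)=1-\frac sz\sum_j\frac{\nu_jG_j}{s+\lambda_j},\qquad G(s)G(-s)=\int\frac{\lambda^2}{\lambda^2-s^2}\,dp(\lambda).\tag{19}$$

Here $p$ is the probability measure with masses $2\nu_jG_j^2/z$ at $\lambda_j$ and $G(\infty)^2$ at $\infty$. In particular, $|G|\le1$ on the imaginary axis. Hence $|G|\le1$ in the right half plane, and $|G'(t)|\le1/t$ for $t>0$. Define
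$$\kappa(x)=\min\{x,1/x\}^{1/4},\qquad M=M(\omega)=\int\kappa(\lambda/\omega)\,dp(\lambda).$$

We use the weak type inequality of Boole and Loomis [8]. For real $c_j$ and $\Lambda>0$, the set of real $t$ with $|\sum c_j/(\lambda_j-t)|>\Lambda$ has measure at most $C\sum|c_j|/\Lambda$.

Let $C_1\mu\le\omega\le\lambda_N/2$, with $C_1$ large. We claim that each of the following bounds holds for all $t\in[\omega,2\omega]$ outside a set of measure $\omega/4$:
$$\big|G(t)G(-t)-|G(i\omega)|^2\big|\le CM,$$
$$|G(-t)|\le1+C\omega^{1/4}(M/z)^{1/2},$$
$$|G(t)|\le C\omega^{-1/4}(zM)^{1/2}+C\omega^{-1/2}.$$

For the first bound, consider the kernel $\frac{\lambda^2}{\lambda^2-t^2}-\frac{\lambda^2}{\lambda^2+\omega^2}$. It is $O(\kappa(\lambda/\omega))$ outside $[\omega/2,4\omega]$ and equals $\frac\lambda{2(\lambda-t)}+O(1)$ inside. Apply the weak type inequality.

For the second, apply that inequality to the terms of (19) with $\lambda_j\le4\omega$, and estimate the others directly. This gives
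$$|G(-t)|\le1+\frac Cz\sum_j\frac{\omega\,\nu_j|G_j|}{\lambda_j+\omega}.$$
Since $\sum_{\lambda_j\le\lambda}\nu_j\le C\lambda^{1/2}$, a dyadic summation yields
$$\sum_j\frac{\omega^2\nu_j}{(\lambda_j+\omega)^2\,\kappa(\lambda_j/\omega)}\le C\omega^{1/2}.$$
The Cauchy–Schwarz inequality finishes this estimate.

For the third, the $\lambda_j$ in $[\omega,2\omega]$ have spacing comparable to $\omega^{1/2}$, and their weights satisfy $\nu_j\ge1/\ell$. The bound on $G'$ gives
$$\frac1\omega\int_\omega^{2\omega}G(t)^2dt\le C\omega^{-1/2}zM+C\omega^{-1}.$$
Chebyshev's inequality applies.

Choose $t$ for which all three bounds hold. We obtain $|G(i\omega)|^2\le CM+Cz^{-1}\omega^{-1/2}$. With $\omega_0=\mu/z^2$, it follows that
$$\tfrac12\,p([\omega,\infty])\le|G(i\omega)|^2\le CM(\omega)+C\min\{1,(\omega_0/\omega)^{1/2}\}.$$
This holds for all $0<\omega\le\lambda_N/2$, since it is trivial for $\omega\le C_1\mu$.

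Multiply by $\gamma\omega^{\gamma-1}$ and integrate over $(0,R)$, where $R\le\lambda_N/2$ and $\gamma\le\frac18$. We have
$$\int_0^R\kappa(\lambda/\omega)\,\omega^{\gamma-1}d\omega\le12\min\{\lambda,R\}^\gamma.$$
Hence $I=\int\min\{\lambda,R\}^\gamma dp$ satisfies $I\le C\gamma I+C\omega_0^\gamma$, with $C$ independent of $\gamma$. For small $\gamma$ we conclude that $|G(iR)|^2\le R^{-\gamma}I\le C(\omega_0/R)^\gamma$. □

The second lemma is an auxiliary estimate for Theorem 3. It starts from the Schur complement formula for the truncation error [5] and uses a logarithmic interpolation of the kind found in [2].

**Lemma 7** *Let $x'+\mathsf Ax=\mathsf Bu$, $x(0)=0$, with output $\mathsf Cx$, be asymptotically stable, of order $N$ and with spectral radius $\varrho$. If balanced truncation discards only Hankel singular values at most $\sigma$, then the output error in $L^2(0,T)$ is at most*
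$$Ce^T\sigma\log(2+N\varrho)\,\|u\|_{L^2(0,T)}.$$

*Proof* Pass to a minimal balanced realization with Gramian $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. The matrix $H=\mathsf A+\mathsf A^*$ solves $H\Sigma+\Sigma H=\mathsf B\mathsf B^*+\mathsf C^*\mathsf C$, so $H\ge0$. The strictly triangular part of the Schur form of $\mathsf A$ has norm at most $\|H\|_F\le\operatorname{tr}H\le2N\varrho$. Hence $\|\mathsf A\|\le(2N+1)\varrho$.

Let $s=1+i\omega$, and let $\Delta$ be the Schur complement of $s+\mathsf A_{11}$ in $s+\mathsf A$. Put
$$R=(-\mathsf A_{21}(s+\mathsf A_{11})^{-1},\ I),\qquad\mathsf b=R\mathsf B,\qquad\mathsf c=\mathsf C_2-\mathsf C_1(s+\mathsf A_{11})^{-1}\mathsf A_{12}.$$
The transfer function error at $s$ is $\Phi(0)$, where $\Phi(t)=\mathsf c(t+\Delta)^{-1}\mathsf b$.

Since $R(s+\mathsf A)=(0,\Delta)$, we have $\Delta+\Delta^*\ge2I$ and $\Delta\Sigma_2+\Sigma_2\Delta^*\ge\mathsf b\mathsf b^*$. In the same way, $\Delta^*\Sigma_2+\Sigma_2\Delta\ge\mathsf c^*\mathsf c$. For $t\ge0$ it follows that $\|(t+\Delta)^{-1}\mathsf b\|^2$ and $\|\mathsf c(t+\Delta)^{-1}\|^2$ are at most $2\sigma/(1+t)$. Hence $\|\Phi'(t)\|\le2\sigma/(1+t)$.

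Furthermore, $\|\Delta-i\omega\|\le t_0:=1+\|\mathsf A\|+\|\mathsf A\|^2$. Thus $\|\mathsf b\|^2,\|\mathsf c\|^2\le2\sigma t_0$ and $\|\Phi(t_0)\|\le2\sigma$. Integration gives
$$\|\Phi(0)\|\le2\sigma\big(1+\log(1+t_0)\big).$$
Plancherel's theorem on the line $\operatorname{Re}s=1$ completes the proof. □

## References

1. Antil, H., Heinkenschloss, M., Hoppe, R.H.W., Sorensen, D.C.: Domain decomposition and model reduction for the numerical solution of PDE constrained optimization problems with localized optimization variables. Comput. Vis. Sci. **13**, 249–264 (2010)
2. Brezis, H., Gallouet, T.: Nonlinear Schrödinger evolution equations. Nonlinear Anal. **4**, 677–681 (1980)
3. Brodskii, M.S.: Triangular and Jordan Representations of Linear Operators. American Mathematical Society, Providence (1971)
4. Craig, R.R., Bampton, M.C.C.: Coupling of substructures for dynamic analyses. AIAA J. **6**, 1313–1319 (1968)
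5. Enns, D.F.: Model reduction with balanced realizations: an error bound and a frequency weighted generalization. In: Proc. 23rd IEEE Conference on Decision and Control, pp. 127–132 (1984)
6. Glover, K., Curtain, R.F., Partington, J.R.: Realisation and approximation of linear infinite-dimensional systems with error bounds. SIAM J. Control Optim. **26**, 863–898 (1988)
7. Liu, W.Q., Sreeram, V., Teo, K.L.: Model reduction for state-space symmetric systems. Syst. Control Lett. **34**, 209–215 (1998)
8. Loomis, L.H.: A note on the Hilbert transform. Bull. Am. Math. Soc. **52**, 1082–1086 (1946)
9. Opmeer, M.R., Reis, T.: A lower bound for the balanced truncation error for MIMO systems. IEEE Trans. Automat. Control **60**, 2207–2212 (2015)
10. Pushnitski, A., Treil, S.: Inverse spectral problems for positive Hankel operators. arXiv:2503.22189
11. Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press, Cambridge (1995)
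12. Reis, T., Stykel, T.: Stability analysis and model order reduction of coupled systems. Math. Comput. Model. Dyn. Syst. **13**, 413–436 (2007)
13. Sandberg, H., Murray, R.M.: Model reduction of interconnected linear systems. Optim. Control Appl. Methods **30**, 225–245 (2009)
14. Singler, J.R.: Balanced POD for model reduction of linear PDE systems: convergence theory. Numer. Math. **121**, 127–164 (2012)
15. Widman, K.-O.: Hölder continuity of solutions of elliptic systems. Manuscr. Math. **5**, 299–308 (1971)
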